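# Elicitability and Self-Verification under Collusion: A Sharp Threshold for Generic Information Structures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer prediction replaces verification with a comparison between reports. We ask how far this replacement can go when agents collude. There are $n$ risk-neutral agents with $m$ possible signals each and a common prior with full support. Any one coalition of at most $k<n$ agents may pool its signals and its payments. Let $k^*$ be the largest $k$ with $\sum_{j\le k}\binom nj(m^2-1)^j\le m^n$. For binary signals, $k^*/n\to0.189\ldots$

We prove that for $k<k^*$ almost every prior is *self-verifying*. This means that a designer who knows the prior, and faces no bound on payments, can replace any payment that depends on the true signals by one that depends on the reports alone, without changing its expectation for any coalition under any report. For $k>k^*$, no prior is self-verifying. Below the threshold we obtain, for almost every prior, collusion-proof elicitation with a balanced budget, and also collusion-proof full surplus extraction.

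Shortly above the threshold, all incentives can disappear. If $k\ge k^*+\lceil\log_m n\rceil+5$, there is a nonempty open set of priors, stochastically relevant for every coalition, on which only constant payments leave no coalition a profitable lie. The largest coalition size against which signals can be strictly elicited for almost every prior is therefore $k^*+O(\log n)$, whether or not the designer knows the prior.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Information Elicitation, Peer Prediction, Collusion, Correlated Types

## 1. INTRODUCTION

Rating sites, labeling platforms and decentralized oracles pay for observations that they cannot check. Their participants often know each other. Workers compare answers before submitting them, and one person may control many accounts and collect the rewards of all of them.

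When agents act alone, the limits of elicitation without verification are well understood. Peer Prediction [13] and the Bayesian Truth Serum [14] score each report against the others. Zhang and Chen [17] showed that, among arbitrary joint distributions of signals, or *information structures*, strictly truthful elicitation is possible exactly for those that are *stochastically relevant*: different signals give an agent different beliefs about her peers. Almost every information structure has this property. Work on mechanism design with correlated types [3, 10] reaches a stronger conclusion of the same kind. Under generic rank conditions, the designer does as well as if she could observe the signals.

One might expect these conclusions to survive collusion as long as some agents stay outside the coalition. A coalition that pools its signals and payments is a single agent with a larger signal, and that signal is almost always stochastically relevant too. But the designer does not know which coalition has formed, so one set of payments must handle many overlapping coalitions. This leads to two questions:

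- Against how large a coalition can peer reports replace verification completely?
- Against how large a coalition can signals still be elicited from almost every information structure?

The two answers nearly coincide. For $n$ agents with $m$ signals each, put
$$B(n,k)=\sum_{j=0}^k\binom nj(m^2-1)^j,\qquad k^*=\max\{k:B(n,k)\le m^n\}.$$
We assume risk neutrality, a common prior with full support, no bound on payments, and truthful reports from the agents outside the coalition.

For the first question, we show that a designer who knows the prior can simulate verification exactly for almost every information structure when $k<k^*$, and for none when $k>k^*$. The underlying theorem covers unequal signal spaces and arbitrary families of coalitions. For 100 agents with binary signals it gives the exact answer: coalitions of up to 19 agents almost always allow the simulation, and coalitions of up to 20 never do.

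Elicitation demands much less than simulation, since it only requires each lie to be costly. Nevertheless, once $k\ge k^*+\lceil\log_m n\rceil+5$, there is an open set of information structures on which every weakly truthful payment scheme is constant. The sets we construct lie near independent priors and may be small. On them, any one coalition could be deterred if the designer knew who its members were.

The number $B(n,k)$ counts the linearly independent ways in which coalitions can transform reports, and $m^n$ counts the parameters of a payment. The failure of simulation above $k^*$ follows from this count. The work lies in showing that no hidden linear dependence causes an earlier failure, and that the dependences above the threshold can be realized by actual lies, told with positive probabilities.

Section 2 gives the model. Section 3 answers the first question and Section 4 the second. Section 5 discusses the scope of the results.

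### 1.1 Other Related Work

The closest work is that of Jurca and Faltings [8], who introduced coalitions with pooled signals and side payments to peer prediction. They study conditionally i.i.d. binary signals and a coalition of one prescribed size, and find payments that deter a coalition of all but one of the agents. We allow arbitrary information structures and require all sizes up to $k$ to be deterred together.

Han et al. [7] compute coalition-size thresholds for a given peer prediction mechanism when colluders share neither signals nor payments. Kong and Schoenebeck [9] and Schoenebeck and Yu [16] compare the payoff of truth-telling with that of other equilibria. Bounded coalitions that share information also appear in the resilient equilibria of Abraham et al. [1].

For $k=1$, our rank condition is a version of the conditions of Crémer and McLean [3] and Kosenok and Severinov [10]. Che and Kim [2] and Guo [5] study collusion with correlated types under a different requirement, namely that collusion should not harm the designer's payoff. The duality in Theorem 4 is standard and follows the use of undetectable deviations by Rahman [15].

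The count $B(n,k)$ and the constant $0.189$ occur in quantum information. Linden and Wootters [11] use them to bound from below the size of the marginals needed to determine a pure state. Our linear algebra builds on the maximal-rank argument of Flanders [4] and on a trace estimate familiar from operator scaling [6].

## 2. THE SETTING

There are $n\ge2$ risk-neutral agents, indexed by $[n]$. Agent $i$ observes a signal $\theta_i$ from a finite set $\Theta_i$ of size $m_i\ge2$. Let $\Theta=\prod_i\Theta_i$ and $N=|\Theta|$. An *information structure* is a distribution $P$ on $\Theta$ with full support, commonly known to the agents. "Almost every" refers to Lebesgue measure on the simplex.

A *coalition family* $\mathcal K$ is a collection of subsets of $[n]$ that is closed under taking subsets, contains all singletons, and does not contain $[n]$. When $\mathcal K$ consists of all sets of size at most $k$, where $1\le k<n$, we write $k$ in place of $\mathcal K$.

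A *payment scheme* $u=(u_1,\dots,u_n)$ pays agent $i$ the amount $u_i(x)\in\mathbb R$ when the reports are $x\in\Theta$. Coalition $S$ receives $u_S=\sum_{i\in S}u_i$. A *lie* is a triple $(S,a,b)$, where $S\in\mathcal K$ observes $a\in\Theta_S$ and reports $b\ne a$. Its *gain* is
$$\gamma_u(S,a,b)=\mathbb E\big[u_S(b,\theta_{-S})-u_S(a,\theta_{-S})\mid\theta_S=a\big].$$

**Definition 1.** *A scheme is* weakly truthful *if every lie has gain at most zero, and* strictly truthful *if every lie has negative gain. An information structure is* $\mathcal K$-elicitable *if it has a strictly truthful scheme.*

Richer mechanisms do not enlarge this class. Take any mechanism, possibly sequential, randomized, or with additional reports, and prescribed strategies with finite expected payments. Let $u_i(x)$ be the expected payment to $i$ when each agent $j$ acts as prescribed for signal $x_j$. A coalition that observes $a$ can act as if it had observed $b$. Hence $u$ is weakly truthful if no coalition can gain in the mechanism, and strictly truthful if every deviation that produces a false answer is strictly costly.

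A *verified payment* is a function $f(x,\theta)$ of both the reports and the true signals. Here are three examples.

(a) A fine for lying: $f(x,\theta)=-\mathbf 1[x_i\ne\theta_i]$.

(b) A score $R$ against an unobserved outcome $\omega$ that is jointly distributed with the signals: $f(x,\theta)=\mathbb E[R(x,\omega)\mid\theta]$.

(c) Compensation for a wrong decision: $f(x,\theta)=v_i(g(\theta),\theta)-v_i(g(x),\theta)$, where $g$ is a decision rule and $v_i$ is a valuation.

**Definition 2.** *An information structure is* $\mathcal K$-self-verifying *if for every verified payment $f$ there is a function $w:\Theta\to\mathbb R$ such that*
$$\mathbb E[w(b,\theta_{-S})\mid\theta_S=a]=\mathbb E\big[f((b,\theta_{-S}),\theta)\mid\theta_S=a\big]\tag{1}$$
*for all $S\in\mathcal K$ and all $a,b\in\Theta_S$. We then say that $w$* simulates *$f$.*

In a self-verifying structure, a coalition evaluates each of its options exactly as it would if the designer saw every signal. The function $w$ does not depend on which coalition has formed.

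## 3. THE SELF-VERIFYING INFORMATION STRUCTURES

### 3.1 An Upper Bound

We regard distributions and payments as vectors in $H=\mathbb R^\Theta=\bigotimes_i\mathbb R^{\Theta_i}$. An operator on $H$ *acts on* $S$ if it has the form $M\otimes I_{-S}$. Let $V$ be the span of the operators that act on some $S\in\mathcal K$. Splitting the matrices of each agent into multiples of the identity and traceless matrices gives
$$D:=\dim V=\sum_{A\in\mathcal K}\ \prod_{i\in A}(m_i^2-1).$$
The space $V$ is spanned by the operators $K_{S,a,b}=e_be_a^\top\otimes I_{-S}$, where $e_a$ and $e_b$ are standard basis vectors and $a=b$ is allowed.

**Theorem 1.** *An information structure $P$ is $\mathcal K$-self-verifying if and only if the map $L\mapsto LP$ is injective on $V$. In particular, if $D>N$, no information structure is $\mathcal K$-self-verifying.*

**Proof.** A verified payment defines a linear functional on $V$ by
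$$\lambda_f(L)=\sum_{x,\theta}f(x,\theta)L(x,\theta)P(\theta).$$
Since $P$ has full support, every linear functional on $V$ arises in this way. After multiplication by $\Pr[\theta_S=a]$, equation (1) reads $w^\top K_{S,a,b}P=\lambda_f(K_{S,a,b})$. So $P$ is self-verifying exactly when every functional on $V$ has the form $L\mapsto w^\top LP$. This says that the adjoint of $L\mapsto LP$ is onto, which is equivalent to injectivity. Injectivity requires $D\le N$. □

### 3.2 A Bound That Is Tight up to a Factor of Two

For a general space of operators, small dimension does not guarantee injectivity: every vector may be annihilated by some nonzero member of the space. We rule this out by showing that $V$ is spread evenly over all directions of $H$.

#### 3.2.1 A Dimension Estimate

The next lemma holds for any nonempty family of sets that is closed under taking subsets. We use this generality in Section 4.

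**Lemma 1.** *Let $W$ and $W'$ be subspaces of $H$. If every operator in a subspace $T\subseteq V$ maps $W'^\perp$ into $W$, then*
$$\dim T\le\frac DN\,(\dim W+\dim W').$$

**Proof.** Let $L_1,\dots,L_D$ be an orthonormal basis of $V$, in the Frobenius inner product, that extends a basis of $T$. The matrix $\Sigma=\sum_jL_jL_j^\top$ is the same for all orthonormal bases of $V$.

Let $g$ be a tensor product of signed permutation matrices, one for each agent. Conjugation by $g$ is an isometry of $V$, so $\Sigma$ commutes with $g$. The sign changes force $\Sigma$ to be diagonal, and the permutations force its diagonal to be constant. Its trace is $D$, so $\Sigma=(D/N)I$. As $V$ is closed under transposition, also $\sum_jL_j^\top L_j=(D/N)I$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $W$ and $W'$. Each $L\in T$ is the orthogonal sum of $\Pi L$ and $(I-\Pi)L\Pi'$, so $\|L\|^2\le\|\Pi L\|^2+\|L\Pi'\|^2$. Therefore
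$$\dim T\le\sum_{j=1}^D\big(\|\Pi L_j\|^2+\|L_j\Pi'\|^2\big)=\frac DN(\operatorname{tr}\Pi+\operatorname{tr}\Pi').\qquad\square$$

#### 3.2.2 Generic Self-Verification

**Theorem 2.** *If $2D\le N$, then every information structure outside a closed set of measure zero is $\mathcal K$-self-verifying.*

**Proof.** Let $r$ be the largest rank of the map $L\mapsto Lv$ on $V$, over all $v\in H$. Suppose that $r<D$.

On a nonempty open set where a fixed $r\times r$ minor of this map is nonzero, Cramer's rule gives a smooth function $v\mapsto L(v)\in V\setminus\{0\}$ with
$$L(v)v=0.\tag{2}$$
Pass to the open subset on which the rank of the operator $L(v)$ takes its largest value $\rho$. Fix $v$ in this subset. Write $L=L(v)$, and write $\dot L_y\in V$ for the derivative of $L(\cdot)$ at $v$ in direction $y$. Define
$$T=\{M\in V: M(\ker L)\subseteq\operatorname{im}L\}.$$
Lemma 1, with $W=\operatorname{im}L$ and $W'=(\ker L)^\perp$, gives
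$$\dim T\le 2D\rho/N\le\rho.$$

We now bound $\dim T$ from below. Because the rank is locally constant, every $z\in\ker L$ extends to a smooth function $z(\cdot)$ with $L(\cdot)z(\cdot)=0$ near $v$. Differentiating this identity shows that $\dot L_yz\in\operatorname{im}L$. Hence $\dot L_y\in T$ for every $y$.

Since $v\in\ker L$, the map $M\mapsto Mv$ sends $T$ into $\operatorname{im}L$. It is onto, because differentiating (2) gives $\dot L_yv=-Ly$. Its kernel contains $L$, which is a nonzero element of $T$. Thus $\dim T\ge\rho+1$, a contradiction.

It follows that some $D\times D$ minor of the map $L\mapsto Lv$ is a nonzero homogeneous polynomial in $v$. Its zeros form a closed null subset of the simplex. Theorem 1 applies to every other information structure. □

#### 3.2.3 The Threshold

Let $\varphi(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)+\alpha\ln(m^2-1)$, and let $\alpha_m$ be the solution of $\varphi(\alpha)=\ln m$ in $(0,\frac12)$. Then $\alpha_2\approx0.189$, $\alpha_3\approx0.255$, $\alpha_4\approx0.290$, and $\alpha_m\to\frac12$.

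**Corollary 1.** *Suppose that every agent has $m$ signals. If $k<k^*$, almost every information structure is $k$-self-verifying. If $k>k^*$, none is. Moreover,*
$$\lfloor\alpha_mn\rfloor\le k^*\le\alpha_mn+\ln(n+1).$$

**Proof.** Here $D=B(n,k)$ and $N=m^n$. Since $B(n,k)\ge B(k,k)=m^{2k}$, we have $k^*\le n/2$. For $1\le j\le n/2$, the $j$th term of the sum defining $B$ is at least three times the preceding term. So $B(n,k^*)\ge3B(n,k)$ for $k<k^*$, and the first two claims follow from Theorems 2 and 1.

For $k\le n/2$, the usual entropy bounds give
$$\frac{e^{n\varphi(k/n)}}{n+1}\le B(n,k)\le e^{n\varphi(k/n)}.$$
The last claim follows because $\varphi'\ge\ln3>1$ on $(0,\frac12]$. □

Theorem 2 often settles $k=k^*$ as well. For $m=2$ we have $2B(100,19)<2^{100}<B(100,20)$, which is the example in the introduction.

### 3.3 The Lie Tax

Let $P$ be $\mathcal K$-self-verifying and known to the designer, and let $\ell(x,\theta)$ be the number of agents with $x_i\ne\theta_i$. The *Lie Tax* mechanism has two steps:

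1. Each agent $i$ submits a report $x_i$.
2. Each agent $i<n$ is paid $w_i(x)$, where $w_i$ simulates $f_i(x,\theta)=\ell(x,\theta)/n-\mathbf 1[x_i\ne\theta_i]$. Agent $n$ is paid $w_n(x)=-\sum_{i<n}w_i(x)$.

In expectation, each liar pays one unit and the proceeds are shared equally. The tax can be added to any other mechanism, including one in which agents care about a decision.

**Theorem 3.** *Let $P$ be $\mathcal K$-self-verifying. Fix a decision rule $g$ on $\Theta$, real valuations $v_i$, and a payment scheme $t$. Let $u=t+Cw$, and let agent $i$ have utility $v_i(g(x),\theta)+u_i(x)$. For all sufficiently large $C$:*

1. *Every lie strictly lowers the total expected utility of the coalition that tells it.*
2. *$\sum_iu_i(x)=\sum_it_i(x)$ for every $x$.*
3. *$\mathbb E[u_i(\theta)\mid\theta_S]=\mathbb E[t_i(\theta)\mid\theta_S]$ for every $i$ and every $S\in\mathcal K$.*

**Proof.** The functions $f_i$ sum to zero, so $w_n$ simulates $f_n$. Claim 2 holds because the $w_i$ sum to zero. Claim 3 holds because $f_i(\theta,\theta)=0$.

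A lie by $S$ that changes $\ell\ge1$ reports changes the expectation of $Cw_S$ by $C\ell(|S|/n-1)\le-C/n$. Its effect on the valuations and on $t_S$ is bounded independently of $C$. This proves claim 1. □

With $t=0$ and no valuations, the theorem shows that every self-verifying structure is elicitable with payments that always sum to zero. With $g$ efficient and $t_i(x)=-v_i(g(x),x)$, the designer collects the entire surplus, and each coalition expects utility zero from the truth whatever signals it holds. The full extraction theorem of Crémer and McLean [3] therefore extends, for almost every prior, to all coalitions of fewer than $k^*$ agents at once.

## 4. THE ELICITABLE INFORMATION STRUCTURES

### 4.1 The Maximal Set

A *flow on* a nonempty set $S$ is an operator $M\otimes I_{-S}$ in which every column of $M$ sums to zero. Its *rates* are the off-diagonal entries $M(b,a)$, and it equals $\sum_{a\ne b}M(b,a)(K_{S,a,b}-K_{S,a,a})$. A flow on $S$ is also a flow on every superset of $S$.

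**Definition 3.** *A* masked deviation *for $P$ assigns to each nonempty $S\in\mathcal K$ a flow $L_S$ on $S$, such that the rates are nonnegative, some rate is positive, and*
$$\sum_{S\ni i}L_SP=0\qquad\text{for every agent }i.\tag{3}$$

Imagine that each lie is told with a small probability proportional to its rate. Condition (3) says that the lies in which any given agent takes part, taken together, leave the distribution of reports unchanged.

**Theorem 4.** *An information structure is $\mathcal K$-elicitable if and only if it has no masked deviation.*

**Proof.** For any scheme $u$ and any flows $L_S$ with rates $M_S(b,a)$,
$$\sum_{(S,a,b)}M_S(b,a)\Pr[\theta_S=a]\,\gamma_u(S,a,b)=\sum_Su_S^\top L_SP=\sum_iu_i^\top\sum_{S\ni i}L_SP.\tag{4}$$
The gains are finitely many linear functionals of $u$. By Gordan's theorem, such functionals can all be made negative if and only if no nontrivial nonnegative combination of them vanishes identically. By (4), these combinations correspond exactly to masked deviations. □

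The same set can be reached without knowledge of the prior, by a standard device from implementation theory [12]. For each elicitable structure $Q$, fix a strictly truthful scheme $u^Q$, scaled and shifted to take values in $[1,2]$. Ask each agent for her signal and for the information structure. If all agents name the same elicitable $Q$, pay $u^Q$. Otherwise pay nothing.

Suppose the true structure $P$ is elicitable. Some agent is outside the coalition and names $P$, so a coalition that names anything else earns zero. A coalition that names $P$ and misreports a signal also loses strictly. Our statements about elicitability thus apply equally to knowledge-free mechanisms.

### 4.2 Collapse above the Threshold

Throughout this subsection, every agent has $m$ signals and
$$k^*+\lceil\log_mn\rceil+5\le k\le n-1.\tag{5}$$
We construct an information structure with a masked deviation in which every rate is positive. The construction adds one agent at a time, and each step needs enough operators to cancel the error it introduces.

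#### 4.2.1 Flexible Distributions

Write $H_s=(\mathbb R^m)^{\otimes s}$.

**Definition 4.** *A vector $Q\in H_s$ is* flexible *if, for each $i\in[s]$, the vectors $MQ$ span $H_s$ as $M$ ranges over the operators that act on a set of at most $k-2$ agents not containing $i$.*

Call a distribution *generic* if its entries are not a zero of any nonzero homogeneous polynomial with integer coefficients. Generic distributions have full support and are dense, and their marginals are generic.

If $Q$ is generic, then almost every extension of $Q$ to one more agent is generic. To see this, use as coordinates the marginal and the entries in which the new agent does not have her last signal. A nonzero homogeneous integer polynomial remains a nonzero polynomial in the latter coordinates after $Q$ is substituted for the marginal. There are only countably many such polynomials.

**Lemma 2.** *For $2\le s\le n-1$, every generic distribution on $s$ agents is flexible.*

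**Proof.** Fix $i\in[s]$. The spanning condition says that a matrix of integer linear forms in $Q$ has full row rank. It suffices to find one vector $Q\in H_s$ that satisfies it, since some maximal minor is then a nonzero homogeneous integer polynomial.

If $s-1\le k-2$, all operators acting on $[s]\setminus\{i\}$ are allowed. Take $Q=\sum_aQ_a\otimes e_a$, where $a$ ranges over the signals of $i$ and the vectors $Q_a\in H_{s-1}$ are linearly independent.

Now let $s-1>k-2$. Put $\kappa=k^*+1$ and $h=\lceil\log_mn\rceil+2$, so that $\kappa+h\le k-2$. Set aside $h$ agents other than $i$ as *index agents*. Let $H'$ be the space belonging to $i$ and the remaining $s'=s-1-h$ agents. Let $V'$ be the span of the operators on $H'$ that act on at most $\kappa$ of those $s'$ agents. Their dimensions are $N'=m^{s'+1}$ and $D'=B(s',\kappa)$.

We first show that $D'/N'\ge1/m$. Pascal's rule gives
$$\frac{B(t+1,\kappa)}{B(t,\kappa)}=m^2-(m^2-1)\frac{\binom t\kappa(m^2-1)^\kappa}{B(t,\kappa)}.$$
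The last fraction is zero for $t<\kappa$. It is nondecreasing for $t\ge\kappa$, because $\binom tj/\binom t\kappa$ is nonincreasing in $t$ when $j\le\kappa$. So $\ln B(t,\kappa)$ is concave in $t$. Since $B(0,\kappa)=1$ and $B(n,\kappa)>m^n$, we obtain $B(s',\kappa)\ge m^{s'}$, as required.

Next, put $W_0=\{0\}$ and $W_j=W_{j-1}+V'Q_j$, choosing $Q_j\in H'$ to maximize $\dim W_j$. Let $c_j$ be the codimension of $W_j$ in $H'$, and let $\Pi$ be the orthogonal projection onto $W_{j-1}^\perp$. The map $L\mapsto\Pi LQ_j$ on $V'$ has rank $\rho=c_{j-1}-c_j$. Let $T$ be its kernel.

Every $L\in T$ has its image in $W_j$. Indeed, suppose that $Ly\notin W_j$, and choose $L_1,\dots,L_\rho\in V'$ with the vectors $\Pi L_lQ_j$ independent. For small $\varepsilon\ne0$, the vectors $\Pi L_l(Q_j+\varepsilon y)$ together with $\Pi L(Q_j+\varepsilon y)=\varepsilon\Pi Ly$ are independent. This contradicts the choice of $Q_j$.

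Lemma 1, applied to $V'$ with $W=W_j$ and $W'=\{0\}$, now gives
$$D'-\rho\le\frac{D'}{N'}(N'-c_j).$$
Hence $\rho\ge c_j/m$, that is, $c_j\le c_{j-1}/(1+1/m)$. We have $c_0\le m^n$, $m^h\ge m^2n$, and $(1+1/m)^{m^2}>m$. So $c_j<1$ for $j=m^h$, which means that $\sum_{j\le m^h}V'Q_j=H'$.

Finally, let $e_1,\dots,e_{m^h}$ be the standard basis for the index agents, and take $Q=\sum_jQ_j\otimes e_j$. If $L$ acts on at most $\kappa$ of the $s'$ agents, then $L\otimes e_le_j^\top$ acts on at most $k-2$ agents other than $i$ and sends $Q$ to $LQ_j\otimes e_l$. These vectors span $H_s$. □

We use flexibility in the following form. Let $Z\subset\mathbb R^m$ be the space of vectors whose entries sum to zero.

**Lemma 3.** *Let $Q'$ be a distribution on agents $1,\dots,t$ whose marginal $Q$ on the first $t-1$ agents is flexible, and let $i\ne t$ be any agent in $[n]$. Every $r\in H_{t-1}\otimes Z$ equals $FQ'$, where $F$ is a sum of flows on subsets of $[t]\setminus\{i\}$ of size at most $k-1$. These flows can be chosen as linear functions of $r$ that depend on $Q'$ only through $Q$.*

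**Proof.** If $M$ acts on $A\subseteq[t-1]$ and $z\in Z$, then $M\otimes z\mathbf 1^\top$ is a flow on $A\cup\{t\}$. It sends $Q'$ to $MQ\otimes z$. By flexibility, these vectors span $H_{t-1}\otimes Z$ even when $|A|\le k-2$ and $i\notin A$. Choose a basis among them and expand $r$ in it. □

#### 4.2.2 Masking Every Lie

**Lemma 4.** *Every neighborhood of a product information structure $q=q_1\otimes\dots\otimes q_n$ contains a generic $P$ that has a masked deviation with all rates positive.*

**Proof.** For a family of flows $(L_S)$, write $G_i=\sum_{S\ni i}L_S$. Given a flow $F$ on a set $A$ with $|A|\le k-1$, we can modify the family in two ways.

- A *private move* for an agent $i\notin A$ adds $F$ to $L_{A\cup\{i\}}$ and subtracts $F$ from $L_A$. It adds $F$ to $G_i$ and changes no other $G_j$.
- A *common move* adds $F$ to $L_A$ and makes the private move for every $i\notin A$. It adds $F$ to every $G_i$.

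If all rates are positive and $F$ is small enough, they remain positive.

We start from the flows $R_S=(q_S\mathbf 1^\top-I)\otimes I_{-S}$, which resample the signals of $S$ from $q$. All their rates are positive, and $R_Sq=0$. Write $q_{>t}=\bigotimes_{j>t}q_j$. For $t=2,\dots,n$ we construct a generic distribution $P^t$ on the first $t$ agents, and we make moves using flows $F$ on subsets of $[t]$, so that all rates stay positive and
$$G_i(P^t\otimes q_{>t})=0\qquad\text{for all }i\in[n].\tag{6}$$

*The first two agents.* Choose a generic $P^2$ close to $q_1\otimes q_2$. Replace $q_1$ and $q_2$ by the marginals of $P^2$, also in the definition of $R_S$. Then $\Delta=P^2-q_1\otimes q_2$ lies in $Z\otimes Z$.

The vector $R_S(\Delta\otimes q_{>2})$ equals $-\Delta\otimes q_{>2}$ if $S$ meets $\{1,2\}$, and it is zero otherwise. Therefore
$$G_i(P^2\otimes q_{>2})=-d_i\,\Delta\otimes q_{>2},$$
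where $d_i$ is the number of coalitions that contain $i$ and meet $\{1,2\}$. By symmetry, $d_1=d_2$.

The flow $F=\Delta\mathbf 1^\top$ on $\{1,2\}$ sends $P^2$ to $\Delta$. Make the common move with $d_1F$, and the private move with $(d_i-d_1)F$ for each $i\ge3$. This gives (6) for $t=2$. As $P^2$ approaches the original product, $F$ tends to zero while the rates of the $R_S$ stay bounded away from zero. So the rates can be kept positive.

*Adding agent $t\ge3$.* Choose a generic extension
$$P^t=P^{t-1}\otimes q_t+\Delta,\qquad\Delta\in H_{t-1}\otimes Z.$$
We may take $\Delta$ as small as we like.

Every $R_S$ preserves the subspace $H_{t-1}\otimes Z\otimes q_{>t}$, because $q_j\mathbf 1^\top$ fixes $q_j$ and annihilates $Z$. The flows used in earlier moves also preserve it, because they act on $[t-1]$. By (6) for $t-1$, it follows that
$$G_i(P^t\otimes q_{>t})=G_i(\Delta\otimes q_{>t})=r_i\otimes q_{>t},$$
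where $r_i\in H_{t-1}\otimes Z$ is linear in $\Delta$.

By Lemma 2, $P^{t-1}$ is flexible. Lemma 3 supplies common moves whose flows together send $P^t$ to $-r_t$. For each $i\ne t$, it also supplies private moves for $i$ whose flows together send $P^t$ to $r_t-r_i$. After these moves, (6) holds for $t$. The flows have size $O(\|\Delta\|)$, with a constant fixed before $\Delta$ is chosen. A small enough $\Delta$ therefore keeps all rates positive.

Take $P=P^n$. Then (6) is (3), and $P$ can be made arbitrarily close to the original $q$. □

**Theorem 5.** *Suppose that every agent has $m$ signals and that $k$ satisfies (5). Every neighborhood of a product information structure contains a nonempty open set of information structures with both of the following properties:*

1. *In every scheme that is weakly truthful against coalitions of size at most $k$, each $u_i$ is constant.*
2. *For every nonempty $S\ne[n]$, different values of $\theta_S$ give different conditional distributions of $\theta_{-S}$.*

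**Proof.** Take $P$ from Lemma 4, and let $u$ be weakly truthful at $P$. By (4), a combination of all the gains with positive coefficients is zero. Since no gain is positive, every gain is zero. Hence $u_S^\top FP=0$ for every flow $F$ on every coalition $S$.

Fix an agent $i$. If $F$ is a flow on a set $A$ with $i\notin A$ and $|A|\le k-1$, then
$$u_i^\top FP=u_{A\cup\{i\}}^\top FP-u_A^\top FP=0.$$
Let $t\ne i$. The marginal of $P$ on the agents other than $t$ is generic, and so it is flexible. By Lemma 3, with agent $t$ placed last, $u_i$ is orthogonal to $H_{n-1}\otimes Z$. This means that $u_i$ does not depend on $x_t$. Thus $u_i$ depends on $x_i$ alone. Since the lies of $\{i\}$ have gain zero, $u_i$ is constant.

Property 1 also holds near $P$. Otherwise there would be structures $P_\nu\to P$ with nonconstant weakly truthful schemes $u^\nu$. Subtract constants so that the entries of each $u_i^\nu$ sum to zero, and scale $u^\nu$ to have norm one. A subsequence then converges to a nonconstant scheme that is weakly truthful at $P$, which is impossible.

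Finally, $P$ is generic, so all $2\times2$ minors of each matrix $\big(P(\theta_S,\theta_{-S})\big)$ are nonzero. This remains true near $P$ and gives property 2. □

**Corollary 2.** *Suppose that every agent has $m$ signals. The largest $k$ for which almost every information structure is $k$-elicitable lies between $k^*-1$ and $k^*+\lceil\log_mn\rceil+4$. It therefore equals $\alpha_mn+O(\log n)$.*

**Proof.** The lower bound follows from Corollary 1 and Theorem 3. The upper bound follows from Theorem 5, since a constant scheme is not strictly truthful. □

## 5. DISCUSSION

### 5.1 Elicitability

For single agents, stochastic relevance decides elicitability [17]. Theorem 5 shows that its analogue for coalitions does not. Indeed, in the range (5), no condition that holds almost everywhere can be sufficient. Three observations clarify the source of this failure.

First, more tasks do not help. Suppose a scheme for several independent tasks, each distributed according to $P$, strictly deters every lie. Averaging over truthful reports on all tasks but the first gives a strictly truthful scheme for $P$ itself.

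Second, failure is possible even when every agent has a strongly correlated peer. Divide an even number of binary agents into independent pairs, each with an arbitrary full-support distribution. Regard each pair as one agent with four signals. This turns a $k$-elicitable structure into a $\lfloor k/2\rfloor$-elicitable one. Theorem 5 then gives open sets of structures that are not $k$-elicitable, arbitrarily close to the paired structure, once $k\ge\alpha_4n+O(\log n)$.

Third, side payments are essential. Pay agent $i$ the amount $\ln P(x_{i+1}\mid x_{-(i+1)})$, with indices modulo $n$. Every nonempty $S\ne[n]$ has a member $i$ with $i+1\notin S$. She is scored by a strictly proper rule against a truthful report, so for generic $P$ she loses from every lie of $S$. If she could veto a lie and could not be compensated, coalitions of every size up to $n-1$ would be deterred.

### 5.2 Comparing the Lie Tax to Previous Mechanisms

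Generalized Peer Prediction [17] guarantees that a lone agent loses something by lying. The Lie Tax fixes the expected loss exactly, does so for all coalitions in $\mathcal K$ together, and needs no subsidy.

This strength has costs. The payments are found by solving a linear system whose size is exponential in $n$, and they may be very large when the system is poorly conditioned. The knowledge-free mechanism of Section 4.1 asks for the entire prior and does not keep the budget balanced. Neither mechanism is claimed to exclude other equilibria.

Results for almost every structure also say nothing about a particular family of measure zero, such as the conditionally i.i.d. priors of [8]. Under those priors two colluders can exchange their signals without changing their beliefs, so their individual signals cannot be strictly elicited. Theorems 1 and 4 apply to every information structure.

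### 5.3 Future Directions

1. Decide whether the logarithmic gap in Corollary 2 can be reduced to a constant.
2. Estimate the volume of the set of structures that are not $k$-elicitable when $k/n>\alpha_m$.
3. Determine how large the simulating payments must be, and how the threshold changes when payments are bounded.
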